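# Entropy and almost surely shattered sets for systems of graphs and hypergraphs

Claude

*Autonomous unpublished manuscript*

## Preliminary

Fix a probability space $(X,\mathcal R,P)$, an integer $k\ge1$ and a finite set $Q$ containing $0$. Let $S$ be a nonempty system of symmetric functions $f:X^k\to Q$ that equal $0$ whenever two arguments coincide. For $Q=\{0,1\}$ this is a system of $k$-uniform hypergraphs, or *$k$-graphs*, on $X$. If also $k=1$, it is a system of subsets of $X$.

Write $[n]=\{1,\dots,n\}$. The letter $e$ always denotes a set of $k$ indices, and logarithms are binary. The *trace* of $f$ on $x=(x_1,\dots,x_n)$ is the array of values $f((x_i)_{i\in e})$, $e\subseteq[n]$. Let $\operatorname{Tr}(x)$ be the set of traces of members of $S$, and put $\Delta^S(x)=|\operatorname{Tr}(x)|$. We assume throughout:

**(M)** For every $n$ and every array $y$, the set $\{x\in X^n:y\in\operatorname{Tr}(x)\}$ belongs to $\mathcal R^{\otimes n}$. If $X$ is standard Borel, it need only belong to the $P^n$-completion.

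Every countable system of measurable functions satisfies (M). The measure $P$ may have atoms.

For an independent sample $X_1,X_2,\dots$ from $P$, put
$$H(S,n)=E\log\Delta^S(X_1,\dots,X_n),\qquad c=\lim_{n\to\infty}H(S,n)\Big/\binom nk .$$
The ratio is nonincreasing by (2) below, so the limit exists.

For systems of sets this entropy comes from [1]. Chervonenkis [2] proved that if $c>0$, there is a set $T$ with $P(T)=c$ such that the sample points falling in $T$ are almost surely shattered; see also [3]. For atomless $P$, Talagrand [4] had obtained such a set of positive measure whenever the uniform law of large numbers fails.

For $k\ge2$, the closest results known to us concern hereditary properties, where the available traces do not depend on the positions of the points. Alekseev [5] and Bollobás and Thomason [6] determined the entropy of a hereditary class of graphs. Hatami, Janson and Szegedy [7] showed that it is attained by a graphon with values $0,\frac12,1$. For several colours or higher arity, the entropy is a limit of finite extremal problems [8, 9]. Limits of ordered graphs use an auxiliary coordinate at each vertex [10]. The high-arity learning theory of [11] treats distribution-free questions.

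Here we extend the theorem of [2] to every $k$ and every finite $Q$, with no invariance assumption on $S$. For graphs it holds exactly. For $k\ge3$ it holds with a supremum, which need not be attained, and we determine exactly which order of auxiliary randomness guarantees attainment.

## Main Assertion

Give each nonempty finite set $J$ of indices a *label* $U_J$, uniform on $[0,1)$. The labels are independent of each other and of the sample. For $0\le r<k$, the *data of order $r$* of $e$ are
$$\big((X_i)_{i\in e},\ (U_J)_{J\subseteq e,\ 1\le|J|\le r}\big).$$
Data of order $0$ are just the $k$ sample points. A function of the data is *symmetric* if it is invariant under permutations of $e$, acting on points and labels together. Order is an analogue, relative to the sample, of rank in the sense of [12].

A *box of order $r$* is a symmetric measurable function $L$ of these data whose values are nonempty subsets of $Q$. Its value at $e$ is written $L_e$, and its *weight* is $\operatorname{wt}(L)=E\log|L_{[k]}|$. The box is *shattered* if for every $n$, almost surely,
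$$\prod_{e\subseteq[n]}L_e\subseteq\operatorname{Tr}(X_1,\dots,X_n).\tag{1}$$

Suppose $Q=\{0,1\}$. A *set of order $r$* is a symmetric measurable set $T$ of data of order $r$. Let $T_n$ consist of those $e\subseteq[n]$ whose data lie in $T$. We call $T$ *shattered* if for every $n$, almost surely, each subfamily of $T_n$ is the intersection of $T_n$ with a trace. A shattered box $L$ gives the shattered set $\{|L|=2\}$, whose probability is $\operatorname{wt}(L)$.

Counting traces shows that a shattered box has weight at most $c$, and that a shattered set has probability at most $c$.

**Theorem.** *Assume (M).*

*(a) For every $k$, the number $c$ is the supremum of the weights of shattered boxes of order $0$. Moreover, $\log\Delta^S(X_1,\dots,X_n)/\binom nk\to c$ almost surely.*

*(b) If $k\le2$, some shattered box of order $0$ has weight exactly $c$.*

*(c) For every $k$, some shattered box of order $\lfloor k/2\rfloor$ has weight exactly $c$.*

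*(d) For every $k\ge3$ there is a countable system of Borel $k$-graphs on $[0,1]$, with Lebesgue measure, for which every shattered set of order $\lfloor k/2\rfloor-1$ has probability strictly less than $c$.*

Thus the least order that always suffices, for boxes and for sets, is
$$0,\ 0,\ 1,\ 2,\ 2,\ 3,\ 3,\dots\qquad\text{for }k=1,2,3,4,5,6,7,\dots$$
Under (M), the case $k=1$, $Q=\{0,1\}$ of (b) contains the theorem of [2]. For a system of graphs, (b) gives a symmetric set $T\subseteq X^2$ with $P^2(T)=c$ such that the sample pairs falling in $T$ are almost surely shattered.

There is also a consequence for extremal problems. Let $\mathcal F$ be a possibly infinite family of finite nonempty $k$-graphs without isolated vertices. Let $\operatorname{ex}(n,\mathcal F)$ be the largest number of edges in an $n$-vertex $k$-graph containing no member of $\mathcal F$. The Turán density is $\pi(\mathcal F)=\lim\operatorname{ex}(n,\mathcal F)/\binom nk$.

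**Corollary.** *For $k=3$ and every $\mathcal F$, some $\mathcal F$-free Borel $k$-graph $A\subseteq[0,1]^k$ has Lebesgue measure exactly $\pi(\mathcal F)$. For each $k\ge4$ this fails for some family $\mathcal F$.*

## Some additional definitions

Let $\Omega=\{0,1\}^{\mathbb N}$, and write $z^m$ for the first $m$ digits of $z\in\Omega$. Lebesgue measure is denoted by $\lambda$ and Shannon entropy by $\mathsf H$. The restriction of an array $y$ to the sets $e\subseteq V$ is $y|_V$.

The proofs of (a)–(c) use only the following two properties of traces, and only for almost every $x$.

- **(T1)** $\operatorname{Tr}(x)$ is nonempty. For every injection $\iota:[m]\to[n]$, the restrictions of its members along $\iota$ are exactly the members of $\operatorname{Tr}(x_{\iota(1)},\dots,x_{\iota(m)})$.
- **(T2)** In each $y\in\operatorname{Tr}(x)$, the entry $y_e$ depends only on the set $\{x_i:i\in e\}$. It is $0$ if this set has fewer than $k$ points.

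In proving (a)–(c) we may therefore assume that $X=\Omega$ and that $\operatorname{Tr}$ is Borel. If $X$ is standard Borel, embed it in $\Omega$ and modify $\operatorname{Tr}$ on null sets.

In the general case, the countably many sets in (M) are measurable for the powers of a σ-algebra generated by a sequence $R_1,R_2,\ldots\in\mathcal R$. Put $\kappa=(1_{R_j})_j:X\to\Omega$. Then $\operatorname{Tr}(x)=\operatorname{Tr}'(\kappa x_1,\dots,\kappa x_n)$ with $\operatorname{Tr}'$ Borel. Choosing equal preimages for equal coordinates shows that $\operatorname{Tr}'$ satisfies (T1) and (T2) on $\kappa(X)^n$. These conditions are Borel, so they hold almost everywhere for the image measure. Shattered boxes pull back along $\kappa$ with the same order and weight.

We use four known results.

**Shearer's inequality** [13]. For a random array $Y$ on $[N]$ and $k\le n\le N$,
$$\binom{N-k}{n-k}\mathsf H(Y)\le\sum_{V\subseteq[N],\,|V|=n}\mathsf H(Y|_V).$$
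If $Y$ is uniform on $\operatorname{Tr}(x_1,\dots,x_N)$, this gives
$$\frac{\binom nk}{\binom Nk}\log\Delta^S(x)\le\binom Nn^{-1}\sum_{|V|=n}\mathsf H(Y|_V)\le\binom Nn^{-1}\sum_{|V|=n}\log\Delta^S((x_i)_{i\in V}).\tag{2}$$

**The Aldous–Hoover–Kallenberg theorem** ([14, Theorem 7.22]; see [15] for the symmetric form). Suppose that $(X_i)$ and $(Y_e)$ take values in standard Borel spaces, and that their joint law is invariant under finite permutations of $\mathbb N$. Then they have the same joint law as
$$X_i=g(\xi_\emptyset,\xi_{\{i\}}),\qquad Y_e=h((\xi_J)_{J\subseteq e}),$$
where the $\xi_J$ are independent and uniform, $g$ and $h$ are Borel, and $h$ is symmetric.

**Gottlieb's theorem** [16]. If $k/2\le j\le k$, the square inclusion matrix between the $j$-subsets and the $(k-j)$-subsets of $[k]$ is nonsingular over the rationals.

**The box-norm inequality** (see [17]). Let $s$ be a real function on a product $V_1\times\dots\times V_r$ of nonempty finite sets. Average the product $\prod_{\omega\in\{0,1\}^r}s(a_1^{\omega_1},\dots,a_r^{\omega_r})$ over all $a_i^0,a_i^1\in V_i$. The result is nonnegative and is denoted by $\|s\|_\square^{2^r}$. If $|g_i|\le1$ and $g_i$ does not depend on the $i$th coordinate, then
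$$\big|\text{average of }s\,g_1\cdots g_r\big|\le\|s\|_\square .\tag{3}$$

## Substitution process

Lemmas 1 and 2 will give a shattered box of order $k-1$ and weight $c$. They adapt known methods: uniform random traces as in [2], and the entropy computation for exchangeable arrays due to Aldous, Janson, and Ackerman, Freer and Patel (see [18]).

The main task is to remove labels. Replacing them by functions of the sample points confines the data to a null set, on which (1) says nothing. We therefore choose the functions at random, in the spirit of Mycielski's theorem on avoiding null relations [19].

Fix $m\ge0$. Take independent fair bits $\beta(t,D)$, indexed by integers $t\ge1$ and sets $D$ of binary words of length $m+t$. For a nonempty finite $F\subseteq\Omega$, define
$$W(F)=\sum_{t\ge1}2^{-t}\,\beta\big(t,\{z^{m+t}:z\in F\}\big)\pmod1 .$$
This is jointly Borel in the bits and the elements of $F$.

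Given a box $L$ and a realization $w$ of $W$, define a box $L^w$ of order $0$ as follows. If $x_1,\dots,x_k$ are distinct, evaluate $L$ with each label $U_J$ replaced by $w(\{x_i:i\in J\})$. Otherwise put $L^w=\{0\}$.

We shall see that $L^w$ is shattered for almost every $w$, and that little weight is lost when $m$ is large. This gives (a). For (c), we replace only the labels of large sets, and add a linear correction that prevents any loss. For (b), we first restrict the labels to a region on which almost every substitution preserves the weight.

## The proof

**Lemma 1.** *The sample can be coupled with a $Q$-valued array $Y=(Y_e)_{e\subseteq\mathbb N}$ so that their joint law is invariant under finite permutations and, for all $n\ge k$ and all $m$,*
$$Y|_{[n]}\in\operatorname{Tr}(X_1,\dots,X_n)\ \text{ a.s.},\qquad \mathsf H\big(Y|_{[n]}\mid X_1^m,\dots,X_n^m\big)\ge c\binom nk .$$

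*Proof.* Given the sample, choose $Y^N$ uniformly from $\operatorname{Tr}(X_1,\dots,X_N)$, and extend it by zeros. By (T1), the joint law is invariant under permutations of $[N]$. Taking expectations in (2) gives, for $N\ge n$,
$$\mathsf H\big(Y^N|_{[n]}\mid X_1^m,\dots,X_n^m\big)\ge\mathsf H\big(Y^N|_{[n]}\mid X_1,\dots,X_N\big)\ge\binom nk\frac{H(S,N)}{\binom Nk}\ge c\binom nk .$$

The laws live on a compact metrizable space, so a subsequence converges weakly. The limit is invariant. It satisfies the entropy bound, because the entropy on the left is a continuous function of the probabilities of finitely many clopen sets.

All the laws have the same sample marginal, and each Borel set $B\subseteq\Omega^n$ can be approximated in $P^n$-measure by clopen sets. Hence the probabilities of the events $\{(X_1,\dots,X_n)\in B,\ Y^N|_{[n]}=y\}$ converge to the corresponding probability in the limit. Taking $B=\{x:y\notin\operatorname{Tr}(x)\}$ gives the remaining claim. ∎

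**Lemma 2.** *There is a shattered box of order $k-1$ and weight $c$.*

*Proof.* Represent the array of Lemma 1 by the Aldous–Hoover–Kallenberg theorem. By the law of large numbers, $g(a,\cdot)$ sends $\lambda$ to $P$ for almost every $a$. Thus the sample is independent of $\xi_\emptyset$.

Generate each $\xi_{\{i\}}$ from its conditional law given $(\xi_\emptyset,X_i)$, using a fresh uniform label and the same Borel rule for all $i$. This preserves the joint law and gives
$$Y_e=h'\big((X_i)_{i\in e},(U_J)_{J\subseteq e}\big).$$
Here $h'$ is symmetric and Borel, and $U_\emptyset$ is one additional independent label.

Let $L_e$ be the set of values that $h'$ takes with positive probability when only $U_e$ varies. Condition on the sample and on all $U_J$ with $|J|<k$. The $Y_e$ are then independent with supports $L_e$, so every element of $\prod_{e\subseteq[n]}L_e$ has positive conditional probability. Since $Y|_{[n]}$ is almost surely a trace, (1) holds.

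Let $D_m$ consist of the first $m$ binary digits of $X_1,\dots,X_k$ and of all $U_J$ with $J\subsetneq[k]$. Reveal the first $m$ digits of every $U_J$ with $J\subseteq[n]$ and $|J|<k$. Lemma 1 and subadditivity of entropy give
$$c\binom nk\le m\sum_{j<k}\binom nj+\binom nk\mathsf H(Y_{[k]}\mid D_m).$$
Divide by $\binom nk$, let $n\to\infty$, and then let $m\to\infty$. By martingale convergence,
$$c\le\mathsf H\big(Y_{[k]}\mid X_1,\dots,X_k,(U_J)_{J\subsetneq[k]}\big)\le E\log|L_{[k]}| .$$

By Fubini's theorem, almost every fixed value of $U_\emptyset$ gives a shattered box of order $k-1$. The weights of these boxes are at most $c$, and their average is at least $c$. Hence almost all of them have weight $c$. ∎

**Lemma 3.** *(i) If $z_1,\dots,z_n\in\Omega$ have distinct prefixes of length $m$, the variables $W(\{z_i:i\in J\})$, $\emptyset\ne J\subseteq[n]$, are independent and uniform.*

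*(ii) Let $\zeta_1,\dots,\zeta_n$ be random points of $\Omega$, and let $\Xi$ be any random element. Let $U=(U_J)_{\emptyset\ne J\subseteq[n]}$ be independent uniform labels, independent of $(\zeta,\Xi)$. Suppose a measurable statement about $(\zeta,\Xi,U)$ holds almost surely. Then, for almost every $w$, the statement with $U_J$ replaced by $w(\{\zeta_i:i\in J\})$ holds almost surely on the event that the $\zeta_i$ are distinct.*

*Proof.* When the words $z_i^{m+t}$ are distinct, different sets $J$ use different bits at level $t$. This proves (i).

For arbitrary distinct $z_i$, those words are distinct for all $t$ beyond some $t_0$. The digits beyond level $t_0$ are then independent fair bits, independent of the finitely many earlier digits. So the joint law of the $W(\{z_i:i\in J\})$ is absolutely continuous with respect to Lebesgue measure.

For almost every value of $(\zeta,\Xi)$, the labels for which the statement fails form a Lebesgue null set. If the $\zeta_i$ are distinct, the substituted labels avoid this set for almost every $w$. Fubini's theorem gives (ii). ∎

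Part (ii) can be applied to countably many statements at once.

**Lemma 4.** *If $L$ is a shattered box, then $L^w$ is shattered for almost every $w$. The mean of $\operatorname{wt}(L^w)$ over $w$ tends to $\operatorname{wt}(L)$ as $m\to\infty$.*

*Proof.* First, almost surely $|L_e|=1$ whenever some $X_i$, $i\in e$, is an atom of $P$. Indeed, let $a$ be an atom. If $X_1=X_{k+1}=a$, then by (T2) every trace has equal entries at $[k]$ and $\{2,\dots,k+1\}$. So (1) forces $|L_{[k]}|=1$. The event $X_{k+1}=a$ has positive probability and is independent of $(X_1,L_{[k]})$, which proves the claim.

By Lemma 3, for almost every $w$ the following hold almost surely:

- $|L^w_e|=1$ whenever one of the points indexed by $e$ is an atom;
- $L^w$ satisfies (1) on every finite set of indices whose sample points are distinct.

Take $y\in\prod_{e\subseteq[n]}L^w_e$, and let $V\subseteq[n]$ index the first occurrences of the sample points. Then $y|_V$ is a trace, and by (T1) it extends to a trace $y'$ on $[n]$. We check that $y_e=y'_e$ also for $e\not\subseteq V$.

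If $e$ indexes a point twice, both entries are $0$. Otherwise some $e'\subseteq V$ indexes the same points as $e$. One of these points occurs twice in the sample, so almost surely it is an atom. Hence $L^w_e=L^w_{e'}$ is a singleton, and (T2) gives $y_e=y_{e'}=y'_{e'}=y'_e$. Thus $L^w$ is shattered.

On tuples with a repeated point, both $L$ and $L^w$ almost surely equal $\{0\}$. On tuples with distinct prefixes of length $m$, Lemma 3(i) shows that their mean contributions to the weight agree. The remaining tuples have probability tending to $0$, and the integrands lie between $0$ and $\log|Q|$. ∎

**Lemma 5.** *There is a shattered box of order $r=\lfloor k/2\rfloor$ and weight $c$.*

*Proof.* Let $L$ be the box of Lemma 2. For $k\le2$ it already has order $r$, so assume $k\ge3$.

Splitting the digits of a uniform label produces several independent ones. We may thus suppose that each $J$ with $1\le|J|\le r$ carries two labels $U_J,U'_J$, and that each index $i$ also carries a point $\zeta_i\in\Omega$ with fair digits, all independent. For $r<|J|<k$, put
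$$\widetilde U_J=w(\{\zeta_i:i\in J\})+\sum_{I\subseteq J,\ |I|=k-|J|}U'_I\pmod1.\tag{4}$$
Here $1\le k-|J|\le r$. Evaluating $L$ with the labels $U_J$ for $|J|\le r$ and $\widetilde U_J$ for $|J|>r$ therefore defines a box $\widetilde L$ of order $r$.

Fix $j$ with $r<j<k$. For the $j$-subsets $J$ of $[k]$, the sums in (4) are obtained by applying the matrix in Gottlieb's theorem to $(U'_I)_{I\subseteq[k],\,|I|=k-j}$. A nonsingular integer matrix induces a surjective endomorphism of the torus, and so preserves its uniform distribution. Different values of $j$ use disjoint families of the $U'_I$.

Consequently, given the sample, the $\zeta_i$ and the $U_J$, the variables $\widetilde U_J$ with $J\subsetneq[k]$ are independent and uniform. Hence $\operatorname{wt}(\widetilde L)=c$ for every $w$.

Now suppose the first term of (4) is replaced by a fresh independent uniform label, for every $J$. The whole family of labels supplied to $L$ is then independent, uniform and independent of the sample. So (1) holds almost surely for all $n$. The $\zeta_i$ are almost surely distinct, and Lemma 3(ii) shows that $\widetilde L$ is shattered for almost every $w$. ∎

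For graphs the remaining labels can also be removed, because $\log|L|$ takes only finitely many values. We need two elementary Hilbert space facts.

**Lemma 6.** *(i) Let $G$ be a bounded symmetric Borel kernel on a standard Borel probability space $(Z,\mu)$. Suppose $\iint G(z,z')g(z)g(z')\,d\mu\,d\mu\ge0$ for all bounded Borel $g$. Then $G(z,z')=\langle\Psi(z),\Psi(z')\rangle$ almost everywhere, for some bounded Borel $\Psi:Z\to\ell^2$.*

*(ii) Let $\Phi,\Phi'$ be independent, identically distributed vectors in $\ell^2$, and suppose $\langle\Phi,\Phi'\rangle$ lies almost surely in a finite set $F$. Then the law of $\Phi$ has countable support. If $F=\{0\}$, then $\Phi=0$ almost surely.*

*Proof.* (i) The spectral theorem gives $G=\sum_i\alpha_i\,\phi_i\otimes\phi_i$ in $L^2$, with $\alpha_i\ge0$. Put $\Psi_t=(\sqrt{\alpha_i}\,\phi_i)_{i\le t}$.

The kernel $G(z,z')-\langle\Psi_t(z),\Psi_t(z')\rangle$ is positive semidefinite. Hence the mean of $\Psi_t$ over any set of positive measure has squared norm at most $\sup|G|$. Apply this to the preimages of small balls centred in the support of the law of $\Psi_t$. It follows that $\|\Psi_t\|^2\le\sup|G|$ almost everywhere. Let $t\to\infty$, and set $\Psi=0$ on the exceptional null set.

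(ii) The set $\{(p,q):\langle p,q\rangle\in F\}$ is closed and has full measure. It therefore contains all pairs of points of the support, including those with $p=q$. So distances in the support take finitely many values. A uniformly separated subset of $\ell^2$ is countable. If $F=\{0\}$, every point of the support has norm $0$. ∎

**Lemma 7.** *If $k=2$, there is a shattered box of order $0$ and weight $c$.*

*Proof.* Let $Z=X\times[0,1)$ and $\mu=P\otimes\lambda$. Write $z=(x,u)$ and $z'=(y,v)$. Take $L$ from Lemma 2 and put $K(z,z')=\log|L(z,z')|$.

*Step 1: consequences of maximality.* Let $\rho\ge0$ be Borel on $Z$, with $\int\rho(x,u)\,du=1$ for all $x$. Let $\theta(x,\cdot)$ be the quantile function of the density $\rho(x,\cdot)$, and set
$$L_\rho(z,z')=L\big((x,\theta(x,u)),(y,\theta(y,v))\big).$$
This box is shattered, since $(\rho\mu)^n\ll\mu^n$. Its weight $\iint K(z,z')\rho(z)\rho(z')\,d\mu\,d\mu$ is therefore at most $c$, with equality for $\rho=1$.

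Call a bounded Borel function $g$ *centred* if $\int g(x,u)\,du=0$ for all $x$. Taking $\rho=1+tg$ with small $t$ of either sign gives, for centred $g$,
$$\iint K(z,z')g(z)\,d\mu\,d\mu=0,\qquad\iint K(z,z')g(z)g(z')\,d\mu\,d\mu\le0.\tag{5}$$

Define
$$K_0(x,y)=\iint K\,du\,dv,\qquad K_1(z,y)=\int K\,dv-K_0(x,y),$$
$$K_2(z,z')=K(z,z')-K_0(x,y)-K_1(z,y)-K_1(z',x).$$
The function $g(z)=\int K_1(z,y)\,dP(y)$ is centred. For this $g$, the first relation in (5) reads $\int g^2d\mu=0$. Thus
$$\int K_1(z,y)\,dP(y)=0\quad\text{for almost every }z.\tag{6}$$

For any bounded Borel $g$, the quadratic form of $K_2$ at $g$ equals that of $K$ at the centred function $g-\int g\,du$. So Lemma 6(i) applies to $-K_2$, and almost everywhere
$$K(z,z')=K_0(x,y)+K_1(z,y)+K_1(z',x)-\langle\Psi(z),\Psi(z')\rangle.\tag{7}$$
Since $\iint K_2\,d\mu\,d\mu=0$, we have $\int\Psi\,d\mu=0$.

If $a$ is an atom of $P$, then (T2) gives $K((a,u),(a,v))=0$ for almost all $u,v$. Using the last part of Lemma 6(ii), we obtain
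$$K_0(a,a)=0,\qquad K_1((a,u),a)=0,\qquad\Psi(a,u)=0\quad\text{for almost every }u.\tag{8}$$

*Step 2: reduction to countably many vectors.* By (7), the inner product
$$\big\langle\Psi(x,u)-\Psi(x,u'),\ \Psi(y,v)-\Psi(y,v')\big\rangle$$
is almost everywhere a signed sum of four values of $K$, because the terms $K_0$ and $K_1$ cancel. It therefore lies almost everywhere in a finite set.

By Lemma 6(ii), $\Psi(x,u)-\Psi(x,u')$ lies almost everywhere in a bounded countable set $\Sigma\subseteq\ell^2$. By Fubini's theorem we can fix $u_0$ so that
$$\sigma(x,u):=\Psi(x,u)-\Psi(x,u_0)\in\Sigma\quad\text{for almost every }(x,u).$$
For $s\in\Sigma$, put $p_s(x)=\lambda\{u:\sigma(x,u)=s\}$. Then $\sum_sp_s=1$ almost everywhere. By (8), only one $p_s$ is positive at each atom.

*Step 3: choosing one vector at each point.* We find a Borel map $\tau:X\to\Sigma$ such that
$$p_{\tau(x)}(x)>0\ \text{ almost everywhere},\qquad P(\tau=s)=\int p_s\,dP\quad(s\in\Sigma).\tag{9}$$
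This is a countable form of the purification theorem of Dvoretzky, Wald and Wolfowitz [20]. We prove it by Lindenstrauss's extreme point method [21].

Consider all families $(q_s)_{s\in\Sigma}$ in $L^2(P)$ with
$$q_s\ge0,\qquad\sum_sq_s\le1,\qquad q_s=0\text{ on }\{p_s=0\},\qquad\int q_s\,dP=\int p_s\,dP.$$
They form a convex set containing $(p_s)$, compact in the product of the weak topologies. The integral conditions force $\sum_sq_s=1$ almost everywhere. By the Krein–Milman theorem there is an extreme point $(q_s)$.

Suppose two different coordinates $q_s,q_{s'}$ are at least $\delta>0$ on a set $B$ of positive measure. Then $B$ contains no atom, so it splits into sets $B_1,B_2$ of equal measure. We may add $\pm\delta(1_{B_1}-1_{B_2})$ to $q_s$ and subtract it from $q_{s'}$, contrary to extremality. Hence the $q_s$ are the indicators of a partition, and this partition defines $\tau$.

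By (9), $\int\tau\,dP=\int\sigma\,d\mu$. Therefore
$$\int\big(\Psi(x,u_0)+\tau(x)\big)\,dP=\int\Psi\,d\mu=0.\tag{10}$$

*Step 4: substitution.* Let $\rho(x,\cdot)$ be the uniform density on $\{u:\sigma(x,u)=\tau(x)\}$. For the null set of $x$ where this is undefined, put $\rho=1$. With the corresponding $\theta$, write
$$L^*=(L_\rho)^w,\qquad z_x=\big(x,\theta(x,w(\{x\}))\big).$$

Since $\rho\mu\ll\mu$, Lemmas 3 and 4 allow us to choose $w$ with all the following properties:

- $L^*$ is shattered;
- for almost every $x$, we have $\sigma(z_x)=\tau(x)$, and (6) holds at $z_x$;
- for every atom $a$, (8) holds at $z_a$;
- (7) holds at $(z_x,z_y)$ for almost every pair with $x\ne y$.

For almost every $(x,y)$ it follows that
$$\log|L^*(x,y)|=K_0(x,y)+K_1(z_x,y)+K_1(z_y,x)-\langle\Psi(z_x),\Psi(z_y)\rangle .$$
On the diagonal only atoms matter, and there both sides vanish. Integrating, and using (6) and (10), we get
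$$\operatorname{wt}(L^*)=\iint K_0\,dP\,dP-\Big\|\int\big(\Psi(x,u_0)+\tau(x)\big)\,dP\Big\|^2=c.\qquad∎$$

We turn to the examples for (d). We define *admissible* finite $k$-graphs separately in two cases.

- For $k=3$, the vertices are linearly ordered. We require a colouring of the vertices with two colours such that the two largest vertices of every edge have different colours.
- For $k\ge4$, put $r=\lfloor k/2\rfloor$. We require a partition of the vertices into possibly empty parts $V_0,V_1,\dots,V_r$ and a function $s:V_1\times\dots\times V_r\to\{-1,1\}$ with the following property. Call $e$ *balanced* if it has exactly two vertices in each of $V_1,\dots,V_r$. For such $e$, let $\chi(e)$ be the product of $s$ over the $2^r$ points of $\prod_{i=1}^r(e\cap V_i)$. Every edge must be balanced and have $\chi(e)=-1$.

Take an admissible $k$-graph on $[v]$ and disjoint intervals $I_1<\dots<I_v$ in $[0,1]$ with rational endpoints. Form the $k$-graph on $[0,1]$ whose edges are the tuples with one point in each $I_i$, $i\in e$, for some edge $e$. Let $S_k$ be the countable system of all these Borel $k$-graphs.

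Admissibility is preserved by taking subgraphs and adding isolated vertices. Colours, parts and signs pass from $[v]$ to the points of the intervals. Also, distinct points can be enclosed in disjoint rational intervals. So the traces of $S_k$ on distinct points are exactly the admissible $k$-graphs on those points. In particular, a set $T$ is shattered if and only if every $T_n$ is almost surely admissible.

**Lemma 8.** *For $S_3$ we have $c\ge\frac12$, but every shattered set of order $0$ has measure less than $\frac12$.*

*Proof.* Colour the index $i$ according to whether $U_{\{i\}}<\frac12$. The triples whose two largest points have different colours form a shattered set of order $1$ and probability $\frac12$. Hence $c\ge\frac12$.

Write $|\cdot|$ for Lebesgue measure. We recall the measurable form of Mantel's theorem. Let $G\subseteq[0,1]^2$ be symmetric, suppose its triangles form a null set, and let $d(x)$ be the measure of its section at $x$. Then $d(x)+d(y)\le1$ for almost every $(x,y)\in G$. Integration over $G$ gives $2\int d^2\le\int d$, so $|G|\le\frac12$.

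In the case of equality, $d=\frac12$ almost everywhere. A typical section $B$ then has measure $\frac12$, and $G\cap B^2$ is null. Together with $d=\frac12$, this forces $G=(B\times B^c)\cup(B^c\times B)$ up to a null set.

Now suppose $T\subseteq[0,1]^3$ is shattered and $|T|\ge\frac12$. Put
$$G=\big\{(x,y):\ |\{t<\min(x,y):(t,x,y)\in T\}|>0\big\}.$$
Almost surely, every sample pair in $G$ forms the two largest points of an edge of $T_n$ for large $n$. A triangle of sample points in $G$ would then need three colours. So the triangles of $G$ form a null set.

Applying Mantel's bound on each interval $(t,1]$ gives
$$\tfrac12\le|T|\le3\int_0^1\big|G\cap(t,1]^2\big|\,dt\le3\int_0^1\frac{(1-t)^2}2\,dt=\tfrac12 .$$
Thus $|G\cap(t,1]^2|=(1-t)^2/2$ for almost every $t$, and by continuity for every $t$.

The case $t=0$ shows that $G$ is complete bipartite, with parts $B$ and $B^c$, up to a null set. The other values of $t$ then give $|B\cap(t,1]|=(1-t)/2$. Differentiating yields $1_B=\frac12$ almost everywhere, which is impossible. ∎

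The next example rests on the connection between octahedra and quasirandomness found by Chung and Graham [22].

**Lemma 9.** *Let $k\ge4$, $r=\lfloor k/2\rfloor$ and $\gamma=2^{r-1}k!/k^k$. For $S_k$ we have $c\ge\gamma$, but every shattered set of order $r-1$ has probability less than $\gamma$.*

*Proof.* Use the singleton labels to place each index in each of $V_1,\dots,V_r$ with probability $2/k$, and otherwise in $V_0$. Use the labels of $r$-sets to choose independent fair signs $s$. A given $e$ is balanced with probability $2^rk!/k^k$, and $\chi(e)$ is then a fair sign. So the balanced $e$ with $\chi(e)=-1$ form a shattered set of order $r$ and probability $\gamma$. Hence $c\ge\gamma$.

Suppose $T$ is shattered, has order $r-1$, and has probability at least $\gamma$. For each $n$, choose a partition and signs witnessing that $T_n$ is admissible. Make this choice a function of the finite hypergraph $T_n$, so that it is measurable. Let $\mathcal B$ be the family of balanced sets.

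Consider the tuples $(a,b,z)$ with $a,b\in V_1\times\dots\times V_r$ and $z\in V_0$, where $z$ is omitted if $k$ is even. By the arithmetic–geometric mean inequality, their number $N$ is at most $4^r(n/k)^k$. If $N=0$, set $\|s\|_\square=0$.

Each balanced set arises from $2^r$ tuples. The other tuples have $a_i=b_i$ for some $i$, and there are at most $rn^{k-1}$ of them. Thus
$$2^r|\mathcal B|\le N,\qquad2^r\sum_{e\in\mathcal B}\chi(e)=N\|s\|_\square^{2^r}+O(n^{k-1}).$$
It follows that
$$|T_n|\le\frac12\sum_{e\in\mathcal B}\big(1-\chi(e)\big)\le\gamma\binom nk-2^{-r-1}N\|s\|_\square^{2^r}+O(n^{k-1}),$$
with implied constants depending only on $k$. Since $E|T_n|\ge\gamma\binom nk$, we get $E\big[N\|s\|_\square^{2^r}\big]=O(n^{k-1})$. As $N\le n^k$, Hölder's inequality gives
$$E\big[N\|s\|_\square\big]=o(n^k).\tag{11}$$

Let $\phi$ be the conditional expectation of $1_T$ given the first $m$ binary digits of all its arguments. It is symmetric. Fix $m$ so that $E|1_T-\phi|<\gamma/2$. Then $\phi$ is a sum of $C$ terms, with $C$ independent of $n$. Each term is a constant in $[0,1]$ times a product of indicators, and each indicator involves one point or one label. Since $r\ge2$, each indicator involves at most $r-1$ indices.

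Fix one such term, and fix $a$ and $z$. As a function of $b$, each of its factors omits at least one coordinate. So does each indicator of $b_i\ne a_i$, and so does each factor of $\chi$ other than $s(b)$. We may therefore apply (3) to the sum over $b$. Summing over $a$, $z$ and the $C$ terms gives
$$\Big|\sum_{e\in\mathcal B}\chi(e)\phi_e\Big|\le CN\|s\|_\square ,$$
where $\phi_e$ is the value of $\phi$ on the data of $e$.

Every edge of $T_n$ is balanced and has $\chi(e)=-1$. Hence
$$|T_n|=-\sum_{e\in\mathcal B}\chi(e)1_{\{e\in T_n\}}\le CN\|s\|_\square+\sum_{e\subseteq[n]}\big|1_{\{e\in T_n\}}-\phi_e\big| .$$
Taking expectations and using (11), we obtain $\gamma\binom nk\le o(n^k)+\frac\gamma2\binom nk$. This is false for large $n$. ∎

**Proof of the Theorem.** Lemmas 2 and 4 give the supremum formula in (a).

For the almost sure limit, apply the strong law for U-statistics with bounded kernels to the right side of (2). This bounds the upper limit of $\log\Delta^S(X_1,\dots,X_N)/\binom Nk$ by $H(S,n)/\binom nk$ for every $n$, and hence by $c$. For a shattered box $L$ of order $0$, the same law applied to $\sum_e\log|L_e|$ shows that the lower limit is at least $\operatorname{wt}(L)$. These weights come arbitrarily close to $c$.

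Part (b) is Lemma 2 for $k=1$ and Lemma 7 for $k=2$. Part (c) is Lemma 5. Part (d) follows from Lemmas 8 and 9. ∎

**Proof of the Corollary.** Let $k=3$, and let $S$ consist of all $\mathcal F$-free $3$-graphs on $[0,1]$ with finitely many edges. Condition (M) holds, since $\operatorname{Tr}(x)$ depends only on which coordinates of $x$ coincide. On $n$ distinct points there are at least $2^{\operatorname{ex}(n,\mathcal F)}$ traces, so $c\ge\pi(\mathcal F)$.

Part (c) gives a shattered set $T\subseteq([0,1]\times[0,1))^3$ of measure $c$. Each $T_n$ is almost surely $\mathcal F$-free, so $c=\pi(\mathcal F)$.

Pull $T$ back along a measure-preserving Borel map $[0,1]\to[0,1]\times[0,1)$, obtaining $T'\subseteq[0,1]^3$. Let $A$ be the set of Lebesgue density points of $T'$ with distinct coordinates. This set is symmetric and Borel, and has measure $c$.

Suppose $A$ contains a copy of some $F\in\mathcal F$. Move its vertices independently and uniformly within distance $\delta$. As $\delta\to0$, all the moved edges lie in $T'$ with probability tending to $1$. So the copies of $F$ in $T'$ have positive measure, a contradiction.

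For $k\ge4$, let $\mathcal F$ consist of the nonadmissible $k$-graphs without isolated vertices. A finite $k$-graph is then $\mathcal F$-free exactly when it is admissible. The random construction in Lemma 9 gives $\pi(\mathcal F)\ge\gamma$. An $\mathcal F$-free Borel $k$-graph is a shattered set of order $0$ for $S_k$, and hence also of order $r-1$. By Lemma 9, its measure is less than $\gamma$. ∎

## Literature

1. Vapnik, V.N. and Chervonenkis, A.Ya. (1971), "On the uniform convergence of relative frequencies of events to their probabilities", Theory Probab. Appl., Vol. 16, pp. 264–280.
2. Chervonenkis, A.Ya. (1999), "Some properties of infinite VC-dimension systems", Technical Report CLRC-TR-01-04, Royal Holloway, University of London.
3. Vapnik, V.N. (1998), *Statistical Learning Theory*, Wiley.
4. Talagrand, M. (1987), "The Glivenko–Cantelli problem", Ann. Probab., Vol. 15, pp. 837–870.
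5. Alekseev, V.E. (1992), "Range of values of entropy of hereditary classes of graphs", Diskret. Mat., Vol. 4, 2, pp. 148–157.
6. Bollobás, B. and Thomason, A. (1997), "Hereditary and monotone properties of graphs", in *The Mathematics of Paul Erdős II*, Springer, pp. 70–78.
7. Hatami, H., Janson, S. and Szegedy, B. (2013), "Graph properties, graph limits and entropy", arXiv:1312.5626.
8. Terry, C. (2016), "Structure and enumeration theorems for hereditary properties in finite relational languages", arXiv:1607.04902.
9. Falgas-Ravry, V., O'Connell, K. and Uzzell, A. (2018), "Multicolour containers, extremal entropy and counting", arXiv:1801.05195.
10. Ben-Eliezer, O., Fischer, E., Levi, A. and Yoshida, Y. (2018), "Ordered graph limits and their applications", arXiv:1811.02023.
11. Coregliano, L.N. and Malliaris, M. (2024), "High-arity PAC learning via exchangeability", arXiv:2402.14294.
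12. Coregliano, L.N. and Razborov, A.A. (2020), "Natural quasirandomness properties", arXiv:2012.11773.
13. Chung, F.R.K., Graham, R.L., Frankl, P. and Shearer, J.B. (1986), "Some intersection theorems for ordered sets and graphs", J. Combin. Theory Ser. A, Vol. 43, pp. 23–37.
14. Kallenberg, O. (2005), *Probabilistic Symmetries and Invariance Principles*, Springer.
15. Austin, T. (2008), "On exchangeable random variables and the statistics of large graphs and hypergraphs", Probab. Surveys, Vol. 5, pp. 80–145.
16. Gottlieb, D.H. (1966), "A certain class of incidence matrices", Proc. Amer. Math. Soc., Vol. 17, pp. 1233–1237.
17. Gowers, W.T. (2007), "Hypergraph regularity and the multidimensional Szemerédi theorem", Ann. of Math., Vol. 166, pp. 897–946.
18. Ackerman, N., Freer, C. and Patel, R. (2018), "The entropy function of an invariant measure", arXiv:1809.02290.
19. Mycielski, J. (1967), "Algebraic independence and measure", Fund. Math., Vol. 61, pp. 165–169.
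20. Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951), "Relations among certain ranges of vector measures", Pacific J. Math., Vol. 1, pp. 59–74.
21. Lindenstrauss, J. (1966), "A short proof of Liapounoff's convexity theorem", J. Math. Mech., Vol. 15, pp. 971–972.
22. Chung, F.R.K. and Graham, R.L. (1990), "Quasi-random hypergraphs", Random Structures Algorithms, Vol. 1, pp. 105–124.
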